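# A Short Proof of the Minimax Rate of Community Detection in Random 3-Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Community detection is considered in the 3-uniform hypergraph stochastic block model with $K$ nearly equal communities. Lin, Chien and Wang identified the exponent of the minimax mismatch ratio as a weighted sum of two Rényi divergences of order $\frac12$. We give a short proof that relies on no external lemma. The lower bound comes from one pair of assignments and Jensen's inequality. The upper bound comes from a count of triples within each community and two geometric series. Read literally, the original statement fails in an extreme regime, with at least about $\sqrt n$ communities and two connection probabilities tending to $0$ and $1$. We give a counterexample and find the exponent there as well. The original formula is thus proved in every case in which it is true.

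## I. INTRODUCTION

Community detection asks for a hidden partition of $n$ nodes, given random interactions among them. The standard model for pairwise interactions is the stochastic block model (SBM) [1]. Zhang and Zhou [2] showed that its minimax proportion of misclassified nodes decays exponentially, at a rate set by a Rényi divergence. Later work treats general edge weights [5], [6] and sharper prefactors [7].

Lin, Chien and Wang [3] carried the result of [2] over to 3-uniform hypergraphs (3-hSBM). Their journal paper [4] treats every order $d$ with a polynomial-time algorithm, but needs comparable connection probabilities and a signal that is $K^d$ times stronger. Related work concerns exact recovery in general hypergraph models [8] and the mismatch ratio for two communities [9].

This paper gives a simpler proof of the main theorem of [3]. We keep the plan of [2], [3], namely a test about one node for the converse and a union bound for maximum likelihood. Sorting communities by their largest piece also comes from [2]. The use of node symmetry follows [2], [5], and the change of measure is that of Shannon, Gallager and Berlekamp [10]. For graphs, bounds shaped like our Lemma 4.2 and inequality (6) appear in [6]. Our contribution is a set of four short lemmas that carry out this plan for all $K$ and all connection probabilities, together with the correction mentioned above.

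## II. PROBLEM FORMULATION

*Notations:* We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, and $\triangle$ for symmetric difference. Limits are taken as $n\to\infty$. The relations $f\sim g$ and $f\gg g$ mean $f/g\to1$ and $f/g\to\infty$. The Rényi divergence of order $\frac12$ between $\mathrm{Ber}(x)$ and $\mathrm{Ber}(y)$ is
$$I_{xy}=-2\log\Big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\Big).$$

### A. Hypergraph Model

Let $K\ge2$ and $s=\lfloor n/K\rfloor$ (called $n'$ in [3]). The space $\Theta^0$ consists of the assignments $\sigma:[n]\to[K]$ whose communities $\sigma^{-1}(k)$ all have size in $[(1-\eta)s,(1+\eta)s]$.

Under $\mathbb P_\sigma$, the triples of nodes enter the observed hypergraph $A$ independently. A triple does so with probability $p$, $q$ or $r$ when it meets one, two or three communities, respectively. We also use $p,q,r$ as names for these three relations. Given assignments $\sigma$ and $\tau$, a triple has *type* $x\to y$ if its relation is $x$ under $\sigma$ and $y$ under $\tau$.

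### B. Performance Measure

Let $d(\sigma,\tau)$ be the Hamming distance, minimized over permutations of the $K$ labels. The minimax risk is
$$\mathrm R^*=\inf_{\hat\sigma}\max_{\sigma\in\Theta^0}\frac1n\,\mathbb E_\sigma\, d(\sigma,\hat\sigma).$$

*Remark.* As in [3], $K$ and $p,q,r\in(0,1)$ may depend on $n$, no order among $p,q,r$ is assumed, and $1/s\le\eta\to0$. In particular $s\to\infty$. We always take $n$ so large that $\eta\le1/100$.

## III. MAIN RESULTS

### A. Contributions

The exponent found in [3] is
$$E=\frac{s^2}{2}I_{pq}+(K-2)s^2I_{qr}.$$
It is the cost of moving one node. To describe the cost of breaking communities into small pieces, put
$$J=\frac{s^2}{6}I_{pr}+\frac{Ks^2}{2}I_{qr},\qquad G=s^2J+s\,(n-K^2)_+\,I_{pq}.$$

**Main Theorem:** *Assume*
$$E/\log K\to\infty.\tag{1}$$
*Then $\log\mathrm R^*\sim-\min\{E,G\}$. Hence the formula of [3],*
$$\log \mathrm R^*\sim-E,\tag{2}$$
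*holds if and only if $\liminf G/E\ge1$. In particular, it holds under any one of these conditions:*

1. *$\limsup|p-q|<1$;*
2. *$r$ is not strictly between $p$ and $q$ (for example, $p\ge q\ge r$);*
3. *$K<s$.*

Call the parameters *regular* if $E=O(J)$, that is, if $I_{pq}=O(I_{pr}+KI_{qr})$. Regular parameters have $G\gg E$.

Conditions 1 and 2 each imply regularity. To see this, put $\phi_x=\arcsin\sqrt x$. Then
$$e^{-I_{xy}/2}=\cos(\phi_x-\phi_y),\qquad(\phi_x-\phi_y)^2\le I_{xy}\le\tan^2(\phi_x-\phi_y).\tag{3}$$
Under condition 2 this gives $I_{pq}\le\max\{I_{pr},I_{qr}\}$. In general it gives
$$I_{pq}\le e^{I_{pq}}(\phi_p-\phi_q)^2\le2e^{I_{pq}}(I_{pr}+I_{qr}).\tag{4}$$
This settles condition 1, because $e^{-I_{pq}/2}\ge1-|p-q|$. Under condition 3 we have $n-K^2\ge K(s-K)\ge s-1$, so $G\ge E$.

For regular parameters, the Main Theorem consists of the next two statements. Section VI completes the remaining case with the same lemmas.

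**Theorem 3.1:** *If $E\to\infty$, then $\mathrm R^*\ge\exp(-(1+o(1))E)$.*

The proof, in Section IV, compares two assignments that differ at one node.

**Theorem 3.2:** *If (1) holds and the parameters are regular, then $\mathrm R^*\le\exp(-(1-o(1))E)$.*

The proof, in Section V, analyzes the maximum likelihood estimator.

### B. Comparison with the Original Theorem and Proof

The steps of [3] are replaced as follows.

| In [3] | Here |
|---|---|
| Global-to-local lemma of [2] and a Bayes analysis | One symmetrization (Lemma 4.1) |
| Rozovsky's large deviation theorem | Jensen's inequality (Lemma 4.2) |
| Convex programs over confusion matrices, with cases for $K$ | Choosing three nodes in turn (Lemmas 5.1, 5.2) |
| Three regimes of $E/\log n$ | One bound (6) for all regimes |

For distant assignments, the proof of Lemma 5.5 in [3] keeps only the $I_{qr}$ term. It therefore does not cover, for instance, $q=r$ with $K\to\infty$. That case is regular, so Theorem 3.2 covers it.

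However, (1) alone does not imply (2). Take $K=s$, $n=s^2$, $q=1-p=e^{-n^3}$ and $r=\frac12$, so that $E\sim n^4/2$. Arrange the nodes in a square, and let $\sigma$ and $\tau$ be the partitions into rows and into columns. Let $A$ consist of all triples that lie in a row or in a column. Under either assignment, each triple agrees with $A$ with probability at least $\frac12$. Since $d(\sigma,\tau)\ge n/2$, we get $\mathrm R^*\ge\frac14\,2^{-\binom n3}$. Thus $-\log\mathrm R^*=O(n^3)=o(E)$.

### C. Implications to Exact Recovery

An estimator misses the exact partition with probability at most $n$ times its risk. Let $(p,q,r)=(a,b,c)\,n^{-2}\log n$ with $a,b,c,K$ fixed. Theorem 3.2 then gives exact recovery when $\frac12(\sqrt a-\sqrt b)^2+(K-2)(\sqrt b-\sqrt c)^2>K^2$. This is Corollary 3.1 of [3].

## IV. MINIMAX LOWER BOUND

Let $C_\sigma(v)$ be the community of node $v$ under $\sigma$, and let
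$$\rho(\sigma,\tau)=\sum_A\min\{\mathbb P_\sigma(A),\mathbb P_\tau(A)\}.$$
The first lemma reduces estimation to a single test.

**Lemma 4.1:** *Let $\sigma,\tau\in\Theta^0$ and $v\in[n]$ satisfy $|C_\sigma(v)\triangle C_\tau(v)|\ge s$. Suppose that under each assignment at least $h$ communities, counting that of $v$, have the same size as that of $v$. Then*
$$\mathrm R^*\ge\frac{h}{13K}\,\rho(\sigma,\tau).$$

The second lemma bounds the error of that test.

**Lemma 4.2:** *For each $xy\in\{pq,qr,pr\}$, let $N_{xy}$ be an integer that is either $0$ or at least $s$. Suppose that each of the types $x\to y$ and $y\to x$ has at most $N_{xy}$ triples. Then, with $H=\sum N_{xy}I_{xy}$,*
$$\rho(\sigma,\tau)\ge\exp\Big(-H-\sqrt{2H+H^2/s}\Big).$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 3.1:* Choose $\sigma$ with community sizes in $\{s-1,s,s+1\}$, at least $\lfloor K/3\rfloor$ of them equal to $s+1$ and at least one equal to $s$. To do so, start from sizes $s$ and $s+1$, and turn pairs $(s,s)$ into $(s+1,s-1)$ as needed.

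Obtain $\tau\in\Theta^0$ by moving a node $v$ from a largest community $S$ to another community $T$ of size $s$. For $K\ge3$ the move only swaps two sizes. So Lemma 4.1 applies with $h=\max\{1,\lfloor K/3\rfloor\}\ge K/5$.

Only triples $\{v,u,w\}$ can change relation, and they do so in these cases:

- If $u,w$ are both in $S$ or both in $T$, the type is $p\to q$ or $q\to p$, respectively.
- If $w\notin S\cup T$ and $u$ is in $S$ or in $T$, the type is $q\to r$ or $r\to q$, respectively.

Thus Lemma 4.2 applies with $N_{pq}=\binom s2$, $N_{qr}=(K-2)s(s+1)$ and $N_{pr}=0$. Here $H\le(1+1/s)E$, so $\mathrm R^*\ge\rho(\sigma,\tau)/65\ge e^{-(1+o(1))E}$. ∎

## V. MINIMAX UPPER BOUND

Fix $\sigma,\tau\in\Theta^0$. Give each triple of type $x\to y$ the *weight* $I_{xy}$, and let $D=D(\sigma,\tau)$ be half the total weight. The Bhattacharyya bound reads
$$\mathbb P_\sigma\{\mathbb P_\tau(A)\ge\mathbb P_\sigma(A)\}\le\sum_A\sqrt{\mathbb P_\sigma(A)\mathbb P_\tau(A)}=e^{-D}.\tag{5}$$

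Call the $2K$ communities of $\sigma$ and $\tau$ *blocks*. A *cell* is a nonempty intersection of a $\sigma$-community and a $\tau$-community. For a block $B$, let $x_B$ be the size of its largest cell, and let $y_B=|B|-x_B$.

A triple that changes relation meets fewer communities under one of the two assignments. Exactly one community of that assignment holds two or more of its nodes, and we *charge* the triple to this block. If $F_B$ is the weight charged to $B$, then $2D=\sum_BF_B$.

**Lemma 5.1:** *For every block $B$:*

*(a) $F_B\ge(x_B/s-2\eta)_+^2\;y_BE$.*

*(b) The triples charged to $B$ that have relation $r$ under the other assignment weigh at least $(1-\eta-2x_B/s)_+^3\,(1-2/K)\,sJ$ in total.*

Summing over the blocks relates $D$ to the distance. Put $E_0=\min\{E,J\}$.

**Lemma 5.2:** *Let $m=d(\sigma,\tau)$. Then $D\ge mE_0/80$. If $m<s/3$, then also $D\ge(1-3\eta-m/s)^2\,mE$.*

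Both lemmas are proved in Appendix B.

*Proof of Theorem 3.2:* The hypotheses give $E_0\gg\log K$, and we use nothing else until (6) is proved. Let $\hat\sigma$ maximize the likelihood over $\Theta^0$, let $\sigma$ be the truth, and put $M=d(\sigma,\hat\sigma)$. Fix $\epsilon\in(0,\frac13)$ and let $n$ be large. Up to relabeling, at most $\binom nmK^m\le(enK/m)^m$ assignments lie at distance $m$ from $\sigma$.

For $1\le m\le\epsilon s$, Lemma 5.2 gives $D\ge(1-3\epsilon)mE$. By (5), $\mathbb P_\sigma\{M=m\}\le(\lambda/m)^m$ with $\lambda=enKe^{-(1-3\epsilon)E}$. Whatever the size of $\lambda$,
$$\mathbb E_\sigma\big[M\,\mathbb 1\{M\le\epsilon s\}\big]\le2\lambda+\sum_{m>2\lambda}\lambda\,(\lambda/m)^{m-1}\le4\lambda.$$

Let $\Delta$ be the least value of $D$ over pairs in $\Theta^0$ at distance greater than $\epsilon s$. For $m>\epsilon s$ we have $enK/m\le6K^2/\epsilon$ and $D\ge(1-\epsilon)\Delta+\epsilon mE_0/80$. Hence
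$$\mathbb P_\sigma\{M>\epsilon s\}\le e^{-(1-\epsilon)\Delta}\sum_{m\ge1}\Big(\frac{6K^2}{\epsilon}e^{-\epsilon E_0/80}\Big)^m\le e^{-(1-\epsilon)\Delta}.$$
Together, the two estimates give
$$\mathrm R^*\le4eK\,e^{-(1-3\epsilon)E}+e^{-(1-\epsilon)\Delta}.\tag{6}$$
For regular parameters, $\Delta\ge\epsilon sE_0/80\gg E$. Since $\log K=o(E)$ and $\epsilon$ is arbitrary, the theorem follows. ∎

## VI. EXTENSIONS

Formula (2) is now proved for regular parameters. These include all constant, all sparse and all monotonically ordered triples $(p,q,r)$. Regularity can fail only if, along a subsequence, $|p-q|\to1$ and $r$ lies between $p$ and $q$. Two further facts, proved in Appendix C, cover this regime.

**Lemma 6.1:** *Under (1), $J\gg\log K$.*

**Lemma 6.2:** *Under (1), for each fixed $\epsilon$, $\Delta\ge(1-o(1))\min\{E,G\}$.*

*Proof of the Main Theorem:* By Lemma 6.1, $\min\{E,G\}\ge E_0\gg\log K$. So (6) holds, and Lemma 6.2 gives the upper bound on $\mathrm R^*$.

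By Theorem 3.1, it remains to show $\mathrm R^*\ge e^{-(1+o(1))G}$ for those $n$ with $G<E$. For such $n$ we have $K\ge s$. Take $\sigma$ with sizes $s$ and $s+1$, and put $k=\min\{K,s+1\}$. Form $\tau$ by letting every two of the first $k$ communities exchange one node, with no node moving twice.

Within these communities, $(n-K^2)_+$ cells have two nodes and all other cells have one. So Lemma 4.2 applies with
$$N_{pq}=s(n-K^2)_+,\qquad N_{pr}=k\binom{s+1}3,\qquad N_{qr}=k\binom{s+1}2n,$$
and then $H\sim G$. Apply Lemma 4.1 with $h=1$ and any $v$ in the first community. It gives $\mathrm R^*\ge\rho(\sigma,\tau)/(13K)\ge e^{-(1+o(1))G}$. ∎

## APPENDIX A: PROOF OF AUXILIARY RESULTS IN LOWER BOUND

### A. Proof of Lemma 4.1

Take an estimator with worst-case risk $R$. Rename the nodes by a uniformly random permutation, run the estimator, and undo the renaming. The resulting $\hat\sigma$ still has risk at most $R$ on $\Theta^0$.

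Call a node $u$ *lost for* $\sigma$ if $|C_{\hat\sigma}(u)\triangle C_\sigma(u)|\ge s/2$. Align the labels so that $\hat\sigma$ and $\sigma$ disagree at $m=d(\sigma,\hat\sigma)$ nodes. Then
$$\sum_k|\hat\sigma^{-1}(k)\triangle\sigma^{-1}(k)|=2m,$$
so at most $4m/s$ labels contribute $s/2$ or more. A lost node either is one of the $m$ disagreements or carries such a label. Hence at most $m+4(1+\eta)m\le6m$ nodes are lost.

Because of the random renaming, nodes in communities of equal size are equally likely to be lost. Therefore
$$\mathbb P_\sigma\{v\text{ is lost for }\sigma\}\le\frac{6nR}{h(1-\eta)s}\le\frac{6.5\,KR}{h},$$
and likewise for $\tau$. By the triangle inequality, every output leaves $v$ lost for $\sigma$ or for $\tau$. So the two probabilities sum to at least $\rho(\sigma,\tau)$. ∎

### B. Proof of Lemma 4.2

Triples with unchanged relation do not affect $\rho$, and appending independent coordinates cannot increase it. We may thus replace $\mathbb P_\sigma,\mathbb P_\tau$ by product measures $P,Q$ with exactly $N_{xy}$ coordinates of each of the types $x\to y$ and $y\to x$.

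Take expectations under the product probability measure $e^H\sqrt{PQ}$. Write $X=\frac12\log(P/Q)=\sum_tX_t$, with one independent term per coordinate. Opposite types have opposite means, so $\mathbb EX=0$ and $\mathbb EX^2\le\sum_t\mathbb EX_t^2$. By Jensen's inequality,
$$\sum\min\{P,Q\}=e^{-H}\,\mathbb Ee^{-|X|}\ge\exp\Big(-H-\big(\textstyle\sum_t\mathbb EX_t^2\big)^{1/2}\Big).$$

A coordinate of type $x\to y$ satisfies $\mathbb Ee^{X_t}=\mathbb Ee^{-X_t}=e^{I_{xy}/2}$. With $z=(\mathbb EX_t^2)^{1/2}$, we get
$$\sqrt{1+z^2}-1\le\log\cosh z\le\log\mathbb E\cosh X_t=I_{xy}/2.$$
The first inequality follows by integrating $z/\sqrt{1+z^2}\le\tanh z$. The second is Jensen's inequality for the convex function $a\mapsto\cosh\sqrt a$.

Thus $\mathbb EX_t^2\le I_{xy}+I_{xy}^2/4$. Since $I_{xy}\le H/s$ whenever $N_{xy}\neq0$, these terms sum to at most $2H+H^2/s$. ∎

## APPENDIX B: PROOF OF AUXILIARY RESULTS IN UPPER BOUND

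### A. Proof of Lemma 5.1

By symmetry, let $B$ be a $\sigma$-community. Write $x=x_B$ and $y=y_B$.

(a) Put $g=(x-2\eta s)_+$, so that $g\le x-1$. Fix a largest cell $Z$ of $B$, and pick $v\in B\setminus Z$ in one of $y$ ways. Adding two nodes of $Z$ gives $\binom x2\ge g^2/2$ triples of type $p\to q$.

Alternatively, add $u\in Z$ and $w\notin B$ with $\tau(w)\notin\{\tau(u),\tau(v)\}$. Each of the $K-2$ eligible $\tau$-communities has at least $(1-\eta)s-y\ge x-2\eta s$ nodes outside $B$. This gives at least $(K-2)g^2$ triples of type $q\to r$. All these triples are distinct and charged to $B$, so $F_B\ge y(g/s)^2E$.

(b) Now put $g=((1-\eta)s-2x)_+$. Pick $u\in B$, then $v\in B$, then $w$, with three different $\tau$-labels. There are at least $g$ choices for each of $u$ and $v$. For $w$ there are at least $g$ choices inside $B$ and at least $(K-2)g$ outside.

This gives at least $g^3/6$ triples of type $p\to r$ and at least $(K-2)g^3/2$ of type $q\to r$. Their total weight is at least $(g/s)^3(1-2/K)sJ$. ∎

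### B. Proof of Lemma 5.2

Summing over the communities of either one assignment, we claim that
$$\sum y_B\le m\le4\sum y_B,\qquad\text{with }m=\sum y_B\text{ if }m<s/3.\tag{7}$$
Every matching of labels leaves at least $y_B$ disagreements in $B$, which gives the left inequality.

Two communities with $y_B<s/3$ cannot have their largest cells in the same community of the other assignment, since $2(1-\eta-\frac13)>1+\eta$. So some matching leaves exactly $y_B$ disagreements in each such $B$. In any other $B$ it leaves at most $|B|\le4y_B$. If $m<s/3$, there is no other $B$. This proves (7).

If $m<s/3$, then $x_B\ge(1-\eta)s-m$ for every block. Summing Lemma 5.1(a) over the $2K$ blocks gives the second claim of the lemma.

For the first claim, call $B$ *shattered* if $x_B<s/4$. This can happen only when $K\ge4$. As $\eta\le1/100$, Lemma 5.1 gives
$$F_B\ge\begin{cases}0.23^2\,y_BE\ \ge\ y_BE/20,&B\text{ not shattered},\\[2pt] \frac12\,0.49^3\,sJ\ \ge\ y_BJ/20,&B\text{ shattered}.\end{cases}\tag{8}$$
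Summing and using (7), we get $2D\ge2\cdot\frac m4\cdot\frac{E_0}{20}$. ∎

## APPENDIX C: PROOF OF AUXILIARY RESULTS IN EXTENSIONS

This appendix is not needed for regular parameters.

### A. Proof of Lemma 6.1

Suppose $J=O(\log K)$ along a subsequence, and put $L=s^{-2}\log K$. Then $I_{pr}=O(L)$ and $I_{qr}=O(L/K)$. By (1), $I_{pq}\gg L$, and then (4) forces $I_{pq}\to\infty$. The quantity
$$\log(1/I_{qr})\ge\tfrac12\log K+2\log s-O(1)$$
also tends to infinity and is $\gg L$. Since the cosine is 1-Lipschitz, (3) gives $e^{-I_{pr}/2}\le e^{-I_{pq}/2}+\sqrt{I_{qr}}$. Hence
$$I_{pr}\ge\min\{I_{pq},\log(1/I_{qr})\}-2\log2\gg L,$$
a contradiction. ∎

### B. Proof of Lemma 6.2

Let $\sigma,\tau$ attain $\Delta$. We need only consider those $n$ with $\Delta\le E$. Lemma 5.2 then gives $J=O(E/s)$, so $E\sim s^2I_{pq}/2$.

Let $Y$ be the sum of $y_B$ over all unshattered blocks. By (8), $Y\le40\Delta/E\le40$. For large $n$, each unshattered block therefore has exactly one cell of size at least $s/4$. Counting these cells shows that $\sigma$ and $\tau$ have the same number $k$ of shattered communities. By (7) and $d(\sigma,\tau)>\epsilon s$, we have $k\ge1$.

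Let $U$ be the set of nodes both of whose blocks are shattered. It contains all but at most $Y$ of the nodes in shattered blocks, and it is a union of at most $k^2$ cells. Let $W$ count the pairs of nodes in $U$ that share a cell. Since $\binom x2\ge x-1$, we have $W\ge|U|-k^2$, and so
$$W+Y+k^2\ge\max\big\{k(1-\eta)s,\ n-(K-k)(1+\eta)s\big\}.\tag{9}$$

Take such a pair, in the cell $S\cap T$. Adding any node of $S\triangle T$ gives a triple of type $p\to q$ or $q\to p$, and the triple determines the pair. Since $|S\triangle T|\ge s$, we get $WsI_{pq}\le2\Delta\le2E$, so $W=O(s)$. Consequently $x_B=O(\sqrt s)$ uniformly over shattered blocks, and in fact $|S\triangle T|\ge(2-o(1))s$.

A shattered block has all but at most $Y$ of its nodes in at most $k$ cells, so $k\to\infty$. Dividing the first bound in (9) by $k$ now gives $k\ge(1-o(1))s$. Then $(1+\eta)s\le K+k$, and the second bound gives $W+Y\ge(n-K^2)_+$.

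Finally, add the weight of the triples just counted to the weight that Lemma 5.1(b) gives for the $2k$ shattered blocks. The two families are disjoint, and $K\ge k\to\infty$. Hence
$$\Delta\ge(1-o(1))\,(ksJ+sWI_{pq})\ge(1-o(1))\,G-sYI_{pq}.$$
Since $sYI_{pq}\le2YE/s\le80\Delta/s$, we conclude that $\Delta\ge(1-o(1))G$. ∎
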